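# The minimax time to identify a stable linear system of given order from a finite collection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun and Jadbabaie gave a dimension-free bound, proportional to $\log(N/\delta)$, on the time needed to identify one of $N$ stable, partially observed linear systems with error probability $\delta$. We determine how far this bound can be improved for systems with $d$ states. Let $H$ be the smaller of the Markov horizon and the squared ratio of peak gain to model separation, and let $S$ be the signal-to-noise ratio accumulated over $H$ steps. Suppose that $1\le S\le H^{2d}$, that $\delta\le1/10$, and that the gain ratio is at least 8. Under white Gaussian exploration, the minimax time over all input and output dimensions is
$$H S^{-1/(2d)}\log N+H S^{-1/(4d)}\log(1/\delta),$$
up to factors polynomial in $d$. Thus the size of the collection and the confidence level carry different exponents. Least squares attains this rate, because the number of candidates that stay close to the truth for a long time is bounded independently of $N$. We also prove a lower bound for every switching supervisor whose input obeys a power budget, and show that it is tight for fixed $N$ and $d$.

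## 1 Introduction

A switching supervisor must decide which of several known models describes its plant. The time this takes determines how long the supervisor has to dwell on a controller before committing. Sun and Jadbabaie [1] studied this time for candidates
$$x_{t+1}=A_ix_t+B_iu_t+w_t,\qquad y_t=C_ix_t+\eta_t,\qquad i\in[N], \tag{1}$$
with independent $x_1\sim\mathcal N(0,I)$, $w_t\sim\mathcal N(0,\sigma_w^2I)$ and $\eta_t\sim\mathcal N(0,\sigma_\eta^2I)$. Their method first finds a stable loop and then identifies it using white Gaussian input.

Suppose that the first $h$ Markov parameters of any two candidates differ by at least $2\gamma$, that all gains are at most $R\gamma$, and that the signal-to-noise ratio per step is $s$. The guarantee for the identification stage [1, Proposition 4] then reads
$$T\lesssim h+(R^2+1/s)\log(N/\delta). \tag{2}$$
Here the $\mathcal H_\infty$ norms in their residual variance are squared, as their derivation requires.

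The term $R^2\log(N/\delta)$ is large for slow plants, and stronger exploration does not reduce it. It is also the same for a first-order plant as for a plant of very high order. We ask what the best bound is at a given order $d$. For fixed $d$, $s=1$ and $h\ge R^2$, our results are as follows.

| | Term in $N$ | Term in $\delta$ |
|---|---|---|
| Bound (2) | $R^2\log N$ | $R^2\log\frac1\delta$ |
| White input, minimax rate | $R^{2-1/d}\log N$ | $R^{2-1/(2d)}\log\frac1\delta$ |
| Any supervisor of the same power, lower bound | $R^{2-4/(2d+1)}\log N$ | $R^{2-4/(4d+1)}(\log\frac1\delta)^{1/(4d+1)}+\log\frac1\delta$ |

**Contributions.**

1) In Section 3.2, we give the minimax time for stable candidates under white input, up to factors polynomial in $d$.

2) In Section 3.3, we prove the packing bound behind this result. A union bound based on the hardest pair would multiply $\log N$ by the larger of the two coefficients. The packing bound shows that each candidate belongs to only a few hard pairs.

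3) In Section 3.4, we construct matching examples from a chain of $d$ first-order lags.

4) In Section 4, we show that a power law persists under arbitrary feedback, switching and probing, subject to a power budget.

### 1.1 Notations

We identify a sequence $(f_k)_{k\ge0}$ with the series $f(z)=\sum_kf_kz^k$. We write $\|f\|_t^2=\sum_{k<t}\|f_k\|_F^2$ and $\|f\|_{\mathcal H_\infty}=\sup_{|z|=1}\|f(z)\|_{\rm op}$. The block lower-triangular Toeplitz matrix $[f_{k-l}]_{0\le k,l<T}$ is denoted by $\mathcal T_T(f)$. It satisfies $\mathcal T_T(fg)=\mathcal T_T(f)\mathcal T_T(g)$ and $\|\mathcal T_T(f)\|_{\rm op}\le\|f\|_{\mathcal H_\infty}$. For a polynomial $q$, $\|q\|_{\ell_1}$ is the sum of the absolute values of its coefficients. The symbol $\lesssim$ hides only universal constants.

### 1.2 Literature Review

The closest works are [1] and its sequels. The sequels reduce the total switching time to $O(N\log^2N)$ [2] and to $O(\alpha\operatorname{polylog}N)$ [3], where $\alpha$ is the independence number of a feedback graph. They allow destabilizing controllers, which our upper bounds do not. Their evaluation episodes last at least $h$ steps and depend on $N$ and $\delta$ through $\log(N/\delta)$.

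For fully observed systems, identification from a finite collection is studied in [4, 5, 6]. The lower bounds there compare two models at a time and contain no factor $\log N$. The authors of [6] suspect that a dependence on the collection size is necessary in their setting. Tsiamis and Pappas [7] used chains of weakly coupled states to show that learning can take time exponential in the dimension. Peregudin and Dinh [8] relate slow time scales to the duration of experiments for robust stabilization. To our knowledge, the rates proved here are new.

Several of our ideas have precedents. Lemma 1 is an elementary extrapolation inequality of Turán type [9]. The doubling of the order when two models are compared is familiar from super-resolution [10]. Doss, Wu, Yang and Zhou [11] found an analogous split into a high-dimensional and a low-dimensional term for Gaussian mixtures. Pedram and Tanaka [12] viewed closed-loop identification as communication with feedback.

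## 2 Mathematical Preliminaries

We use three classical tools and include their short proofs. The first limits the growth of a stable recurrence. For a sequence $F$ in a Euclidean space and an integer $K\ge1$, put
$$|F|_K=K\max_{0\le i<K}\|F_i\|.$$

**Lemma 1.** *Let $a(z)=\prod_{r=1}^n(1-\lambda_rz)$ be real, with all $|\lambda_r|\le1$. Let $U$ be a vector polynomial of degree less than $n$ whose coefficients have norm at most $\beta$. Then*
$$|U/a|_K\le\beta n^2\big(e(K+n)/n\big)^n.$$

*Proof.* The coefficients of $1/a$ are dominated by those of $(1-z)^{-n}$. Hence
$$|U/a|_K\le\beta nK\binom{K+n-1}{n-1}=\beta n^2\binom{K+n-1}{n},$$
and $\binom Mn\le(eM/n)^n$. ∎

The second is a form of Szegő's formula for a system started from rest.

**Lemma 2.** *Let $f$ be a real scalar rational function with no poles in the closed unit disk. Suppose that $|f(e^{i\theta})|\le(\omega/|\theta|)^n$ for $0<|\theta|\le\pi$, where $n\ge1$. Then*
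$$\log\det\big(I+\mathcal T_T(f)\mathcal T_T(f)^\top\big)\le n\omega T.$$

*Proof.* Let $\Theta$ be the real outer function with $|\Theta|^2=1+|f|^2$ on the circle. The matrix $[\mathcal T_T(1/\Theta),\mathcal T_T(f/\Theta)]$ is a contraction, so
$$I+\mathcal T_T(f)\mathcal T_T(f)^\top\preceq\mathcal T_T(\Theta)\mathcal T_T(\Theta)^\top.$$
The right side has determinant $\Theta(0)^{2T}$, and
$$\log\Theta(0)^2\le\frac1\pi\int_0^\infty\log\big(1+(\omega/\theta)^{2n}\big)\,d\theta=\frac{\omega}{\sin(\pi/2n)}\le n\omega.\qquad∎$$

The third bounds the information carried by a channel with feedback. Its first inequality follows Cover and Pombra [13].

**Lemma 3.** *Let $\iota$, $Z$ and $\zeta\sim\mathcal N(0,I_T)$ be independent, with $\iota$ taking finitely many values. Let $Y=\mathcal T\xi+\zeta$, where $\mathcal T$ is lower triangular and $\xi_t$ is a function of $(\iota,Z,Y_1,\dots,Y_{t-1})$. If $Q=\mathbb E\xi\xi^\top$ is finite, then for every $\lambda>0$ the mutual information satisfies*
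$$\mathsf I(\iota;Y,Z)\le\log\det(I+\mathcal TQ\mathcal T^\top)\le\log\det(I+\lambda\mathcal T\mathcal T^\top)+\operatorname{tr}(Q)/\lambda.$$

*Proof.* Let $M_\pm$ be the second-moment matrices of $\zeta\pm\mathcal T\xi$. By the chain rule, the entropy of $Y$ given $(\iota,Z)$ equals that of $\zeta$. Therefore $\mathsf I(\iota;Y,Z)\le\frac12\log\det M_+$.

Each coordinate of $\zeta-\mathcal T\xi$ contains fresh noise of variance one. Its $L^2$ distance from the span of the earlier coordinates is thus at least one, and $\det M_-\ge1$. Since $(M_++M_-)/2=I+\mathcal TQ\mathcal T^\top$, concavity of $\log\det$ gives the first inequality.

For the second, increase $Q$ to $\lambda I+Q$ and bound the concave function by its tangent at $\lambda I$. The gradient there is $\mathcal T^\top(I+\lambda\mathcal T\mathcal T^\top)^{-1}\mathcal T\preceq I/\lambda$. ∎

## 3 Linear System Identification

### 3.1 Problem setup

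An instance consists of $N\ge2$ systems (1) and the noise levels $\sigma_w,\sigma_\eta$. The state dimension is $d$. The input and output dimensions are common to the candidates and otherwise arbitrary. Write
$$g_i(z)=C_i(I-zA_i)^{-1}B_i,\qquad G_i=[C_iB_i,\ C_iA_iB_i,\ \dots,\ C_iA_i^{h-1}B_i].$$

**Assumption 1.** Every $A_i$ has spectral radius less than one, and $\|G_i-G_j\|_{\rm op}\ge2\gamma$ for $i\ne j$.

**Assumption 2.** For every $i$,
$$\|g_i\|_{\mathcal H_\infty}\le R\gamma,\qquad \sigma_\eta^2+\max\{1,\sigma_w^2\}\,\|C_i(I-zA_i)^{-1}\|_{\mathcal H_\infty}^2\le\sigma^2.$$

The separation condition is that of [1], and Assumption 2 names the quantities appearing in (2). For an exploration level $\sigma_u$, set
$$s=\frac{\sigma_u^2\gamma^2}{\sigma^2},\qquad H=\min\{h,R^2\},\qquad S=sH.$$
The two relevant time scales are
$$\tau_1=HS^{-1/(2d)},\qquad\tau_2=HS^{-1/(4d)}.$$

The learner knows the instance but not the true index $\star$. It applies independent inputs $u_1,\dots,u_T\sim\mathcal N(0,\sigma_u^2I)$ and observes $y_1,\dots,y_{T+1}$. Let $T_{\rm white}$ be the least $T$ such that every instance satisfying the assumptions admits a decision rule with error at most $\delta$ under each candidate.

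### 3.2 System identification from a finite collection

The estimator is least squares on simulated outputs.

> **Algorithm 1: Output-error least squares**
> 1. Stack the data as $u=(u_1,\dots,u_T)$ and $y=(y_2,\dots,y_{T+1})$.
> 2. Return an index $j$ minimizing $\|y-\mathcal T_T(g_j)u\|$.

**Theorem 4.** *Let $R\ge8$, $0<\delta\le1/10$ and $1\le S\le H^{2d}$. Then*
$$\frac1{d^2}\Big(\tau_1\log N+\tau_2\log\frac1\delta\Big)\ \lesssim\ T_{\rm white}\ \lesssim\ d\,\tau_1\log N+d\,\tau_2\Big(d^2+\log\frac1\delta\Big).$$
*Algorithm 1 attains the upper bound.*

The condition on $S$ says that $1\le\tau_1\le\tau_2\le H$. It holds, for example, whenever $1/H\le s\le1$.

For fixed $d$ and large $S$, the theorem improves both coefficients in (2), by different powers of $S$. At fixed confidence, the worst collection of $\exp(S^{1/(4d)})$ models is no harder, in order of magnitude, than the worst pair. Identification can also finish well before step $h$, when the regression of [1] receives its first sample. Because of the factors in $d$, these gains concern orders that are small compared with $\log S$.

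*Proof sketch.* A candidate whose response separates from the truth at time scale $p$ is selected with probability at most $\exp(-T/(16dp))$. Candidates with $p\lesssim\tau_1$ are handled by a union bound over $N$. Section 3.3 counts the remaining ones, and Section 3.4 supplies the examples for the lower bound. Appendix B gives the complete proof.

### 3.3 Counting the candidates that stay close

Normalize the responses by $f^j=\sigma_ug_j/(2\sigma)$. For an integer $p\ge1$, define
$$J_p=\big\{j:\ p\,\|f^j-f^\star\|_{2dp}^2\le1\big\}.$$
These sets contain $\star$ and shrink as $p$ grows.

**Proposition 5.** *Suppose that Assumptions 1 and 2 hold and $S\ge1$. If $p\ge240\tau_1$, then*
$$|J_p|\le(1+960\tau_2/p)^{2d^2}.$$
*If $p\ge960\tau_2$, then $J_p=\{\star\}$.*

The bound involves neither $N$ nor the numbers of inputs and outputs. No spacing of the poles is required.

*Proof sketch.* Group each impulse response into blocks of length $p$. The blocks satisfy a recurrence of order $d$. If two members of $J_p$ had nearly the same recurrence, their difference would grow like a system of order $d$. That is too slow to reach the required separation. Their recurrences therefore form a separated set in a $d$-dimensional ball. Appendix A gives the complete proof.

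### 3.4 Two hard collections

Set
$$m=\min\{h,\lfloor R^2/64\rfloor\},\qquad\kappa=4\gamma\sqrt m,\qquad X(z)=\frac1{1+\frac m{4d}(1-z)}.$$
Thus $X^d$ is a chain of $d$ identical lags.

**Collection A: unknown input direction.** Choose unit vectors $v_1,\dots,v_N$ at mutual distance at least one, and put
$$g_i=\kappa X^dv_i^\top.$$
Such vectors exist in dimension $O(\log N)$, as random sign vectors show.

**Collection B: unknown feedback sign.** On one input channel, put
$$g_\pm=\frac{\kappa X^d}{1\mp X^d/2},\qquad\text{so that}\qquad g_+-g_-=\frac{\kappa X^{2d}}{1-X^{2d}/4}. \tag{3}$$
Add $N-2$ models $\kappa X^d$, each driven by a separate additional input.

These examples explain the two exponents. In Collection A, the input reveals the model after passing through the chain once. In Collection B, it must pass through twice before the feedback sign affects the output.

In both collections, we use realizations in which sensor noise dominates. Like [1, Proposition 4], our assumptions impose no separate bound on $\|B_i\|$ and no uniform observability margin.

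## 4 Limits on identification in switching control

### 4.1 Arbitrary supervisors

Now let $u_t$ be the total plant input, chosen by any randomized causal rule. This includes switching among arbitrary controllers and adding adaptive probes. We require, under each candidate,
$$\mathbb E\sum_{t=1}^Tu_tu_t^\top\preceq T\sigma_u^2I. \tag{4}$$
White exploration meets this budget with equality. Define $T_{\rm sup}$ in the same way as $T_{\rm white}$, allowing any such rule. Put
$$\nu=H(sH^2)^{-1/(2d+1)},\qquad\phi(x)=H\Big(\frac{x}{sH^2}\Big)^{1/(4d+1)}+\frac xs.$$

**Theorem 6.** *Under the conditions of Theorem 4,*
$$\frac1{d^2}\Big(\nu\log N+\phi\big(\log(1/\delta)\big)\Big)\ \lesssim\ T_{\rm sup}\ \lesssim\ d\,\phi\big(N^4\log(N/\delta)\big).$$
*Algorithm 1 with a deterministic input attains the upper bound. In particular, for fixed $N$ and $d$, the minimax time has order $\phi(\log(1/\delta))$.*

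The two bounds do not match when $N$ grows.

*Proof sketch.* In Collection A, the supervisor acts as a feedback code for a low-pass channel, so Lemma 3 applies. In Collection B, the finite-time gain of (3) limits the information that any input can produce. For the upper bound, we combine the most informative inputs for all pairs. Appendix C gives the complete proof.

### 4.2 Implications for estimator-based supervisory control

The identification time is interpreted in [1] as a dwell time. When the closed-loop candidates for a fixed controller satisfy the setup of Section 3.1, Theorem 4 gives the minimax value of this dwell time, with $d$ the closed-loop order.

Theorem 6 measures what a better probe can achieve. For $s=1$ and fixed $N,d,\delta$, white exploration takes order $H^{1-1/(4d)}$ steps. The best supervisor obeying (4) takes order $H^{1-2/(4d+1)}$ steps. For first-order plants, these are $H^{3/4}$ and $H^{3/5}$.

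## 5 Conclusion

For stable systems of a given order, the minimax identification time under white exploration involves two time scales. The shorter one multiplies $\log N$ and comes from systems with a common denominator. The longer one multiplies $\log(1/\delta)$ and comes from cancellation between different denominators.

Two questions remain open here: the exact polynomial factors in $d$, and the optimal dependence on $N$ for general supervisors.

## Appendix A. Proof of Proposition 5

**Step 1: The effective horizon.** Let $\Delta=f^j-f^k$ with $j\ne k$. The assumptions give $\|\Delta\|_h^2\ge s$ and $\|\Delta\|_{\mathcal H_\infty}^2\le sR^2$. The Hankel matrix $[\Delta_{i+l}]_{i,l\ge0}$ has rank at most $2d$ and operator norm at most $\|\Delta\|_{\mathcal H_\infty}$. Its squared Frobenius norm therefore satisfies
$$\sum_{i\ge0}(i+1)\|\Delta_i\|_F^2\le2dsR^2.$$
So the indices $i\ge5dR^2$ carry energy at most $2s/5$. Whether $H=h$ or $H=R^2$, it follows that
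$$\|f^j-f^k\|_{5dH}^2\ge s/2. \tag{5}$$

If $p\ge3H$, then $p\|\Delta\|_{2dp}^2\ge3S/2>1$, so $J_p=\{\star\}$ and there is nothing more to prove. Assume from now on that $p\le3H$.

**Step 2: Lifting.** Define the block sequence and its denominator by
$$F_i^j=\sqrt p\,\big(f^j_{pi},\dots,f^j_{pi+p-1}\big),\qquad a_j(z)=\det(I-zA_j^p).$$
Blocks carry the Frobenius norm. The series $F^j(z)$ is a linear image of $(I-zA_j^p)^{-1}$, so $a_jF^j$ is a polynomial of degree less than $d$. Stability gives $\|a_j\|_{\ell_1}\le2^d$. By the definition of $J_p$,
$$\|F_i^j-F_i^\star\|\le1\qquad(j\in J_p,\ 0\le i<2d). \tag{6}$$

Put $K=\lceil5dH/p\rceil$. By (5), distinct candidates satisfy
$$|F^j-F^k|_K^2\ge Kp\,\|f^j-f^k\|_{Kp}^2\ge S. \tag{7}$$
For $n\in\{d,2d\}$, we have $(K+n)/n\le5H/p+2\le11H/p$. The conclusion of Lemma 1 thus becomes
$$|U/a|_K\le\beta n^2(30H/p)^n. \tag{8}$$

**Step 3: A norm on denominators.** Consider the $d$-dimensional space of real polynomials $q$ with $\deg q\le d$ and $q(0)=0$. Give it the norm
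$$\|q\|_\star=\|q\|_{\ell_1}+\max_{d\le i<2d}\|(qF^\star)_i\|.$$

Let $j\in J_p$. For $i\ge d$, both $(a_jF^j)_i$ and $(a_\star F^\star)_i$ vanish. Hence
$$\big((a_j-a_\star)F^\star\big)_i=\big(a_j(F^\star-F^j)\big)_i.$$
For $i<2d$, the right side has norm at most $2^d$ by (6). Consequently,
$$\|a_j-a_\star\|_\star\le3\cdot2^d. \tag{9}$$

**Step 4: The denominators are separated.** Take distinct $j,k\in J_p$ and put $\varepsilon=\|a_j-a_k\|_\star$. Write
$$a_j(F^j-F^k)=U+z^dV,\qquad\deg U<d.$$
By (6), the coefficients of $U$ have norm at most $2^{d+1}$.

From index $d$ onward, the left side has the same coefficients as
$$-(a_j-a_k)F^k=-(a_j-a_k)F^\star-(a_j-a_k)(F^k-F^\star).$$
By (6) and the definition of the norm, the first $d$ coefficients of $V$ have norm at most $\varepsilon$.

Next, $z^da_kV=a_ja_k(F^j-F^k)-a_kU$ is a polynomial of degree less than $2d$. Thus $W=a_kV$ is a polynomial of degree less than $d$, with coefficients of norm at most $2^d\varepsilon$. We have obtained
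$$F^j-F^k=\frac U{a_j}+\frac{z^dW}{a_ja_k}.$$
Apply (7) and (8), and use $4d^2\le4^d$:
$$\begin{aligned}\sqrt S&\le2^{d+1}d^2(30H/p)^d+2^d\varepsilon\cdot4d^2(30H/p)^{2d}\\&\le\tfrac12(240H/p)^d+\tfrac\varepsilon2(240H/p)^{2d}.\end{aligned}$$
Dividing by $\sqrt S$ gives
$$1\le\tfrac12(240\tau_1/p)^d+\tfrac\varepsilon2(240\tau_2/p)^{2d}.$$
For $p\ge240\tau_1$, this forces
$$\|a_j-a_k\|_\star\ge\varepsilon_p:=\big(p/(240\tau_2)\big)^{2d}. \tag{10}$$

**Step 5: Volume.** By (9) and (10), the points $a_j-a_\star$ with $j\in J_p$ are $\varepsilon_p$-separated and lie in a $d$-dimensional ball of radius $3\cdot2^d$. Comparing volumes, and using $6\cdot2^d\le16^d$, gives
$$|J_p|\le(1+6\cdot2^d/\varepsilon_p)^d\le(1+960\tau_2/p)^{2d^2}.$$
If $p\ge960\tau_2$, then $\varepsilon_p\ge16^d>3\cdot2^d$. In that case (9) and (10), with $k=\star$, exclude every $j\ne\star$. ∎

## Appendix B. Proof of Theorem 4

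### Part 1: Upper bound

**Step 1: One competitor.** The residual $e=y-\mathcal T_T(g_\star)u$ is centered Gaussian and independent of $u$. Treat $x_1$ as an additional process-noise sample. The map from process noise to $e$ is then a submatrix of the Toeplitz operator of $C_\star(I-zA_\star)^{-1}$. Assumption 2 gives $\operatorname{Cov}(e)\preceq\sigma^2I$.

Fix $j\ne\star$, and put $\Delta=f^j-f^\star$, $\xi=u/\sigma_u$ and $v=2\sigma\mathcal T_T(\Delta)\xi$. Selecting $j$ requires $\langle e,v\rangle\ge\|v\|^2/2$. Therefore
$$\Pr(j\text{ is selected}\mid u)\le\exp\big(-\|\mathcal T_T(\Delta)\xi\|^2/2\big). \tag{11}$$

Divide time into blocks of length $2t$. Given the earlier inputs, one block of $\mathcal T_T(\Delta)\xi$ is Gaussian with covariance $\Sigma=\mathcal T_{2t}(\Delta)\mathcal T_{2t}(\Delta)^\top$. A Gaussian vector $Y$ with this covariance and any mean satisfies
$$\mathbb Ee^{-\|Y\|^2/2}\le\det(I+\Sigma)^{-1/2}\le(1+\operatorname{tr}\Sigma)^{-1/2}\le(1+t\|\Delta\|_t^2)^{-1/2}.$$
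If $j\notin J_p$ and $t=2dp$, the last expression is at most $3^{-1/2}$. Successive conditioning gives, for $T\ge4dp$,
$$\Pr(j\text{ is selected})\le3^{-\lfloor T/(4dp)\rfloor/2}\le e^{-T/(16dp)}. \tag{12}$$

**Step 2: Summing over scales.** Choose a power of two $p_0\in[960\tau_2,1920\tau_2)$. Put $p_r=2^{-r}p_0$, stopping at the index $r_*$ for which $p_{r_*}\in[240\tau_1,480\tau_1)$. All these numbers are integers because $\tau_1\ge1$.

Proposition 5 gives $J_{p_0}=\{\star\}$ and, for $r<r_*$,
$$|J_{p_{r+1}}|\le(1+2^{r+1})^{2d^2}\le\exp(4d^22^r).$$
Every wrong candidate lies either outside $J_{p_{r_*}}$ or in some $J_{p_{r+1}}\setminus J_{p_r}$. By (12), for $T\ge4dp_0$ the error probability is at most
$$N\exp\Big(-\frac T{16dp_{r_*}}\Big)+\sum_{r\ge0}\exp\Big(2^r\Big(4d^2-\frac T{16dp_0}\Big)\Big).$$
The first term is at most $\delta/2$ when $T\ge16dp_{r_*}\log(2N/\delta)$. The sum is at most $\sum_r(\delta/4)^{2^r}\le\delta/2$ when $T\ge16dp_0(4d^2+\log(4/\delta))$. Since $\tau_1\le\tau_2$, this proves the upper bound.

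### Part 2: Lower bound

**Step 1: The collections satisfy the assumptions.** Since $R\ge8$, we have $H/128\le m\le H$. On the closed unit disk $\operatorname{Re}(1-z)\ge0$, so
$$|X(z)|\le1,\qquad|X(e^{i\theta})|\le\frac{2\pi d}{m|\theta|}\quad(0<|\theta|\le\pi). \tag{13}$$

Each scalar transfer function in Section 3.4 is the reciprocal of a degree-$d$ polynomial with no zeros in the closed disk. It therefore has a stable realization with $d$ states. Its gain is at most $2\kappa\le R\gamma$.

The coefficients of $X^n$ form a probability distribution with mean $nm/(4d)$. For $n\le2d$, Markov's inequality places at least half of the mass on indices below $m$. By Cauchy–Schwarz,
$$\|\kappa X^n\|_m\ge\frac{\kappa}{2\sqrt m}=2\gamma.$$
The coefficients of $g_+-g_-$ dominate those of $\kappa X^{2d}$, by expanding (3). Since $m\le h$, both collections satisfy Assumption 1.

Finally, take $\sigma_\eta^2=\sigma^2/2$ and any $\sigma_w$. Replace each $(C_i,B_i)$ by $(\epsilon C_i,B_i/\epsilon)$. This preserves $g_i$, and Assumption 2 holds for all sufficiently small $\epsilon>0$.

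**Step 2: The term in $N$.** Realize Collection A with a common pair $(C,A)$, and draw the true index $\iota$ uniformly. Reveal to the learner the variable $Z$ consisting of $x_1$, all process noise, $\eta_1$ and its own random seed. After subtracting the known noise contribution and dividing by $\sigma_\eta$, the remaining observations are
$$Y=\mathcal T_T(f)\xi+\zeta,\qquad f=\sqrt{32sm}\,X^d,\qquad\xi_t=v_\iota^\top u_t/\sigma_u,$$
with $\zeta\sim\mathcal N(0,I_T)$. All the original data are functions of $(Y,Z)$.

If the error is at most $1/10$, Fano's inequality gives $\mathsf I(\iota;Y,Z)\ge0.9\log N-0.33\ge0.4\log N$. Lemma 3 then gives, for any causal input with $Q=\mathbb E\xi\xi^\top$ finite,
$$0.4\log N\le\log\det\big(I+\mathcal T_T(f)Q\mathcal T_T(f)^\top\big). \tag{14}$$
By (13) and Lemma 2, for every $\lambda>0$,
$$\log\det\big(I+\lambda\mathcal T_T(f)\mathcal T_T(f)^\top\big)\lesssim\frac{d^2T}{H}(\lambda S)^{1/(2d)}. \tag{15}$$
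For white input $Q=I$. Taking $\lambda=1$ proves $T\gtrsim d^{-2}\tau_1\log N$.

**Step 3: Removing the process noise in Collection B.** Fix $T$ and let $\epsilon\to0$. Under either sign, the stacked output noise converges in total variation to $\mathcal N(0,\sigma_\eta^2I)$. Given the sign and the strategy, the data are a fixed function of this noise and the learner's seed.

We may therefore choose $\epsilon$ so that replacing the noise by its limit changes the probability of every event by at most $\delta$, uniformly over causal strategies. Call the limiting experiment *ideal*.

**Step 4: The term in $\delta$.** A rule with error at most $\delta$ has error at most $2\delta$ under each ideal law $P_\pm$. Put $f=\sigma_u(g_+-g_-)/(2\sigma_\eta)$. With white input, the Hellinger affinity of these laws is
$$\rho=\mathbb E\exp\big(-\|\mathcal T_T(f)\xi\|^2/2\big)=\det\big(I+\mathcal T_T(f)\mathcal T_T(f)^\top\big)^{-1/2},$$
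where $\xi\sim\mathcal N(0,I_T)$. By Cauchy–Schwarz, the two errors of any test sum to at least $\int\min(dP_+,dP_-)\ge\rho^2/2$. Thus $\rho^2\le8\delta$.

By (3), $|f|^2\le16S|X|^{4d}$ on the circle. Lemma 2 with $n=2d$ now gives
$$\log\frac1{8\delta}\lesssim\frac{d^2T}{H}S^{1/(4d)}=\frac{d^2T}{\tau_2}.$$
For $\delta\le1/10$, the left side is at least a constant times $\log(1/\delta)$. Together with Step 2, this proves the lower bound. ∎

## Appendix C. Proof of Theorem 6

### Part 1: Lower bound

**Step 1: The term in $N$.** In Collection A, the budget (4) gives $\operatorname{tr}Q\le T$. Combining (14), Lemma 3 and (15),
$$\log N\lesssim T\Big(\frac{d^2(\lambda S)^{1/(2d)}}H+\frac1\lambda\Big).$$
For $\lambda=\nu$, we have $(\lambda S)^{1/(2d)}/H=1/\nu$. Hence $T\gtrsim d^{-2}\nu\log N$.

**Step 2: The terms in $\delta$.** In Collection B, let $E$ be the event that the learner answers $+$ and spends energy at most $2T\sigma_u^2$ on the first input channel. By (4) and Markov's inequality, $E$ has probability at least $1/2-\delta$ under $+$. It has probability at most $\delta$ under $-$. In the ideal experiment, therefore,
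$$P_+(E)\ge3/10,\qquad P_-(E)\le2\delta\le1/5.$$

Modify the strategy so that, just before this energy limit would be exceeded, it sets all further inputs to zero and answers $-$. The event that the modified strategy answers $+$ has the same probabilities as $E$. Data processing and the chain rule for relative entropy give, for the modified strategy,
$$\log\frac1\delta\lesssim\operatorname{KL}(P_+\|P_-)\le\frac{2T\sigma_u^2}{\sigma^2}\|\mathcal T_T(g_+-g_-)\|_{\rm op}^2. \tag{16}$$

Every coefficient of $X$ lies in $[0,4d/m]$, so $\|\mathcal T_T(X)\|_{\rm op}\le4dT/m\le512dT/H$. By (3),
$$\|\mathcal T_T(g_+-g_-)\|_{\rm op}\le\tfrac43\kappa(512dT/H)^{2d}.$$
Substituting in (16) gives $\log(1/\delta)\lesssim sH^2(512dT/H)^{4d+1}$. Thus
$$T\gtrsim\frac Hd\Big(\frac{\log(1/\delta)}{sH^2}\Big)^{1/(4d+1)}.$$

Now replace $g_\pm$ by the constants $\pm\gamma$, realized with $A=0$. The assumptions still hold, and (16) gives $T\gtrsim\log(1/\delta)/s$. The three bounds together prove the claim.

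### Part 2: Upper bound

Put $\Lambda=N^4\log(N/\delta)$, $p=\lceil120\phi(\Lambda)\rceil$, $t=2dp$ and $T=4t$. The condition $S\le H^{2d}$ implies $\phi(\Lambda)\ge1$, so $T\lesssim d\phi(\Lambda)$.

**Step 1: Each pair has a large finite-time gain.** Fix $\Delta=f^j-f^k$ with $j\ne k$, and let $\mu=\|\mathcal T_T(\Delta)\|_{\rm op}$. We claim that
$$T\mu^2\ge2\Lambda. \tag{17}$$
After reversing its block columns, $[\Delta_{i+l}]_{0\le i,l<2t}$ is a submatrix of $\mathcal T_T(\Delta)$. Its rank is at most $2d$, so
$$\sum_{i<2t}(i+1)\|\Delta_i\|_F^2\le2d\mu^2. \tag{18}$$

If $\|\Delta\|_t^2\ge s/4$, then $\mu^2\ge s/(8d)$ and $T\mu^2\ge ps\ge2\Lambda$.

Otherwise, (5) implies $t<5dH$, and hence $p\le3H$. It also implies that the shifted sequence $(\Delta_{t+i})_{i\ge0}$ has energy at least $s/4$ on indices below $5dH$. Lift this sequence as in Appendix A, and call the result $F$. The calculation in (7) gives $|F|_K^2\ge5dHs/4\ge S$.

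By (18), the first $2d$ coefficients of $F$ have squared norm at most $2dp\mu^2/t=\mu^2$. Therefore $a_ja_kF$ is a polynomial of degree less than $2d$, with coefficients of norm at most $4^d\mu$. Inequality (8) yields
$$\sqrt S\le4^d\mu\cdot4d^2(30H/p)^{2d}\le\mu(120H/p)^{2d}.$$
It follows that
$$T\mu^2\ge p\mu^2\ge120\,sH^2\Big(\frac p{120H}\Big)^{4d+1}\ge2\Lambda,$$
which proves (17).

**Step 2: One input for all pairs.** Let $b_1,\dots,b_M$, with $M=\binom N2$, be unit top right singular vectors of the matrices $\mathcal T_T(f^j-f^k)$. Following Bang [14], choose signs that maximize the norm of $b=\sum_l\pm b_l$. Changing one sign cannot increase this norm, so $|\langle b,b_l\rangle|\ge1$ for every $l$. Also $\|b\|\le M\le N^2$.

Apply the input $u=\sigma_u\sqrt T\,b/\|b\|$. Its total energy is $T\sigma_u^2$, so it satisfies (4). By (17), every pair has
$$\|\mathcal T_T(f^j-f^k)u/\sigma_u\|^2\ge2\Lambda/N^4=2\log(N/\delta).$$
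Inequality (11) also holds for deterministic inputs. A union bound over the wrong candidates shows that Algorithm 1 errs with probability at most $\delta$. ∎
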